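# THE SHARP DEGREE OF APPROXIMATION BY SPHERICAL ZONAL TRANSLATION NETWORK OPERATORS WITH SCATTERED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear zonal translation network operators on $S^q$, $q\ge2$, are studied for an arbitrary activation $\phi\in L^p$ with nonzero Legendre coefficients and arbitrary centers of mesh norm at most $\kappa/m$, where $\kappa=\kappa(q)$. For $1<p<\infty$ the contribution of $\phi$ to the error is shown to be smaller, by a power of $m$, than its best polynomial approximation $E_m(\phi)_p$. For the activations with $E_k(\phi)_p\le k^{-\alpha}$, where $\alpha$ exceeds an explicit threshold smaller than 1, the worst-case error on targets with square integrable densities is determined up to constants for every $1\le p\le\infty$. The lower estimates hold for all networks with the given centers. Assuming the Euclidean local smoothing estimate, which is a published theorem for $q=2$, the best power gained on a fixed polynomial target is $\min\{q/p,\,q/p',\,(q-1)/2\}$, up to an arbitrarily small loss, provided that $\alpha>0$ and $p\le2$, or $\alpha>1$.

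*Mathematics Subject Classification:* 41A25, 41A30, 41A36.

*Key words and phrases:* Spherical harmonics, translation network operators, scattered centers, large sieve, lower estimates.

## 1. Introduction

Let $S^q$ be the unit sphere of $R^{q+1}$, $q\ge2$, with its rotation invariant probability measure $dx$. Let $1\le p\le\infty$ and $1/p+1/p'=1$. We identify a function $\phi$ on $[-1,1]$ with the zonal function $\phi(x\cdot e)$, where $e=(0,\dots,0,1)$. Thus $\|\phi\|_p$ is a constant multiple of the $L^p$ norm with weight $(1-t^2)^{q/2-1}$. By $E_n(\cdot)_p$ we denote the best approximation by polynomials of degree at most $n$. For a finite set $\mathcal C\subset S^q$ put
$$\delta_{\mathcal C}=\max_{x\in S^q}\operatorname{dist}(x,\mathcal C),\qquad \mathcal N(\phi,\mathcal C)=\operatorname{span}\{\phi(x\cdot\xi):\xi\in\mathcal C\}.$$

The quantitative study of these network spaces goes back to H. N. Mhaskar, F. J. Narcowich and J. D. Ward [2]. Following their method, Sheng, Wang and Zhou [1] treated any $\phi\in L^p$ with nonzero Legendre coefficients and any $\mathcal C$ with $N\delta_{\mathcal C}$ small. They constructed a linear operator $M_{N,\phi}$ into $\mathcal N(\phi,\mathcal C)$ with
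$$\|M_{N,\phi}f-f\|_p\le C\Big(\frac1N\sum_{k\le\sqrt N}(k+1)E_k(f)_p+\frac{\alpha_N^{\phi,q}\|f\|_p}{N^2}\sum_{k\le N+1}kE_k(\phi)_p\Big),\tag{1.1}$$
where $\alpha_N^{\phi,q}$ is a weighted sum of reciprocals of the coefficients of $\phi$. In both papers $\phi$ is replaced by a polynomial, and no cancellation between the translates of the remainder is used.

Better estimates have since been found for activations with regularly behaved coefficients. Coefficients of power type were treated in [3, 4] and activations like $|t|$ in [5]. The $L^2$ order for ReLU$^k$ was found in [6, 7], and exponentially decaying coefficients were studied in [8]. When the centers may be chosen to suit $\phi$, sampling theorems such as [9] apply in $L^2$. For an arbitrary activation together with arbitrary centers, which is the setting of (1.1), we know of no estimate that improves on the factor $E_m(\phi)_p$, $m\sim1/\delta_{\mathcal C}$.

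We shall show that for $1<p<\infty$ there is always cancellation, and we shall measure it. Put
$$\nu=\frac{q-1}2,\qquad r=\frac{2q}{q-1},\qquad r'=\frac{2q}{q+1},\qquad s=\frac{2(q+1)}{q-1},$$
$$\gamma(p)=\min\Big\{\frac qp,\frac q{p'},\nu\Big\},\qquad \beta(p)=\min\Big\{\gamma(p),\ \nu\Big(\frac12+\frac1p\Big)\Big\}.$$
The two exponents differ only when $2<p<s$. Let
$$\Gamma_p(n)=n^{-\beta(p)}\quad(p\ne r'),\qquad \Gamma_{r'}(n)=n^{-\nu}(\log n)^{1/r}.$$
Let $\sigma_p$ take the values $0,\frac12,0,\frac q{q+1},0$ at $p=1,r',2,s,\infty$, and be affine in $1/p$ between these points. In particular $\sigma_p<1$.

Theorem 4.1 gains the factor $m^{-(q-1)/\max(p,p')}$ for every $\phi\in L^p$. It gains the factor $\Gamma_p(m)$ when $E_k(\phi)_p=O(k^{-\alpha})$ with $\alpha>\sigma_p$. Theorem 5.2 shows that $m^{-\alpha}\Gamma_p(m)$ is then the exact worst-case order, over such activations and all admissible centers, for targets with square integrable densities. No choice of coefficients, linear or not, does better. These results are unconditional.

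Under the local smoothing estimate stated in Section 3, Theorem 4.2 gains $m^{-\gamma(p)+\varepsilon}$ on every fixed polynomial target. It requires only $\alpha>0$ if $p\le2$, and $\alpha>1$ if $p>2$. The exponent $\gamma(p)$ cannot be raised even for the target $f=1$. Our sharpness statements concern the worst activation; the special activations in [3–8] may do better.

Throughout, $c,C$ denote positive constants depending only on $q$, $p$ and the parameters $\alpha,\sigma,\varepsilon$ where these occur. The notation $A\sim B$ means $cB\le A\le CB$.

## 2. Some Facts on Spherical Harmonics

Let $H_l$ be the space of spherical harmonics of degree $l$, with dimension $d_l\sim(l+1)^{q-1}$, and let $Y_l$ be the orthogonal projection onto it. Put $\Pi_n=\bigoplus_{l\le n}H_l$, and let $P_n$ be the univariate polynomials of degree at most $n$. The Legendre polynomials $p_l$ of $S^q$ are normalized by $p_l(1)=1$. Then $|p_l|\le1$, $\|p_l\|_2^2=1/d_l$, and $Y_l$ has the kernel $d_lp_l(x\cdot y)$. Write
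$$\phi*f(x)=\int_{S^q}\phi(x\cdot y)f(y)\,dy,\qquad \lambda_l(\phi)=\int_{S^q}\phi(x\cdot e)p_l(x\cdot e)\,dx .$$
The Funk–Hecke formula reads $Y_l(\phi*f)=\lambda_l(\phi)Y_lf$, and $\|\phi\|_2^2=\sum d_l|\lambda_l(\phi)|^2$. The coefficient $\hat\phi(l)$ of [1] is $d_l\lambda_l(\phi)$. By $B(x,\theta)$ we denote the closed cap with center $x$ and radius $\theta$.

**Lemma 2.1.** *Let $l\ge2$.*

(a) *We have $\|p_l\|_t\sim l^{-\nu}$ for $1\le t<r$, $\|p_l\|_r\sim l^{-\nu}(\log l)^{1/r}$, and $\|p_l\|_t\sim l^{-q/t}$ for $t>r$.*

(b) *For fixed $a>0$ and $a/l\le\theta_0\le1$, we have $\int_{B(e,\theta_0)}p_l(x\cdot e)^2dx\ge c_a\theta_0l^{1-q}$.*

(c) *There is $A_0=A_0(q)$ such that each subinterval of $[0,\pi]$ of length $A_0/l$ contains points $\theta_\pm$ with $\pm p_l(\cos\theta_\pm)\ge cl^{-\nu}$.*

*Proof.* By [10, Theorem 8.21.13], uniformly for $1/l\le\theta\le\pi-1/l$,
$$p_l(\cos\theta)=c_l(l\sin\theta)^{-\nu}\Big\{\cos\big((l+\nu)\theta-\tfrac{\nu\pi}2\big)+O\Big(\frac1{l\sin\theta}\Big)\Big\},\qquad c_l\sim1 .$$
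Bernstein's inequality gives $p_l(\cos\theta)\ge\frac12$ for $\theta\le1/(2l)$. Integration against $\sin^{q-1}\theta\,d\theta$ yields (a). For (b), integrate the asymptotic formula over $[\theta_0/2,\theta_0]$ when $l\theta_0$ is large, and use the bound near $\theta=0$ otherwise. For (c), take $A_0$ so large that the middle third of the interval contains a full period of the cosine and the error term is at most $\frac12$ there. ∎

Fix a $C^\infty$ function $\eta:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Put
$$K_n=\sum_l\eta(l/n)d_lp_l,\qquad V_nf=K_n*f,\qquad D_n=V_{4n}-V_{2n}.$$
Then $V_n$ maps into $\Pi_n$ and reproduces $\Pi_{[n/2]}$, while $D_nf$ contains only degrees $n<l<4n$.

**Lemma 2.2.** *We have $|K_n(\cos\theta)|\le Cn^q(1+n\theta)^{-q-1}$. Hence*
$$\|K_n\|_p\le Cn^{q/p'},\qquad \|V_nf\|_p\le C\|f\|_p,\qquad \|f-V_nf\|_p\le CE_{[n/2]}(f)_p .$$
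*Moreover, $\|\nabla P\|_1\le Cn\|P\|_1$ for $P\in\Pi_n$, and $E_n(v)_p\le Cn^{-2q}\|\Delta_S^qv\|_p$ for smooth $v$, where $\Delta_S$ is the Laplace–Beltrami operator.*

*Proof.* These are the standard kernel, Bernstein and Jackson estimates; see [11]. ∎

**Lemma 2.3.** *There are $\kappa\in(0,1]$ and $m_0$, depending only on $q$, with the following property. If $m\ge m_0$ and $X$ is a finite set with $\delta_X\le2\kappa/m$, then there are weights $0\le a_\xi\le Cm^{-q}$ such that*
$$\int_{S^q}P\,dx=\sum_{\xi\in X}a_\xi P(\xi),\qquad P\in\Pi_{3m}.$$

*Proof.* Nonnegative weights exist by [12]. Applying the formula to $K_m(x\cdot\xi)^2$ gives $a_\xi K_m(1)^2\le\|K_m\|_2^2\le K_m(1)$, and $K_m(1)\ge cm^q$. ∎

We keep this $\kappa$. We always assume $m\ge m_0$, and enlarge $m_0$ when necessary.

**Lemma 2.4.** *For $2\le p\le\infty$, $l\ge1$ and $Y\in H_l$, we have $\|Y\|_p\le Cl^{\nu-\beta(p)}\|Y\|_2$.*

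*Proof.* Since $\nu-\beta(p)=\max\{\nu(\frac12-\frac1p),\,\nu-\frac qp\}$, this is Sogge's theorem [13]. ∎

## 3. The Sums of Translates on Separated Points

In this section $X\subset S^q$ is any set whose points have mutual distances at least $\kappa/m$, so that $\#X\le Cm^q$. For $b=(b_\xi)_{\xi\in X}$ put
$$U(b,\psi)(x)=m^{-q}\sum_{\xi\in X}b_\xi\psi(x\cdot\xi),\qquad \|b\|_t=\Big(m^{-q}\sum_{\xi\in X}|b_\xi|^t\Big)^{1/t},$$
with the maximum norm for $t=\infty$. Note that $\|b\|_t\le C\|b\|_u$ for $t\le u$.

For $n\ge m$, Lemma 2.2 and the separation give $\sum_\xi|K_n(x\cdot\xi)|\le Cn^q$. Interpolation between $t=1$ and $t=\infty$ therefore gives
$$\|U(b,K_n)\|_t\le C(n/m)^{q/t'}\|b\|_t.\tag{3.1}$$
For $P\in\Pi_m$ we have $m^{-q}\sum b_\xi P(\xi)=\int P\,U(b,K_{2m})\,dx$. So, by duality,
$$\|(P(\xi))_{\xi\in X}\|_t\le C\|P\|_t.\tag{3.2}$$

The first lemma is a large sieve inequality for a single degree. Convolution with a kernel supported in a cap is the usual device for such inequalities; see [14] for band-limited functions on $S^2$. A related local bound for eigenfunctions appears in [15].

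**Lemma 3.1.** *If $l\ge m$ and $Y\in H_l$, then $\sum_{\xi\in X}|Y(\xi)|^2\le Cm\,d_l\|Y\|_2^2$.*

*Proof.* Let $B_\xi=B(\xi,\kappa/(2m))$ and $I=\int_{B_\xi}p_l(\xi\cdot y)^2dy$. The Funk–Hecke formula gives
$$I\,Y(\xi)=\int_{B_\xi}p_l(\xi\cdot y)Y(y)\,dy .$$
Hence $|Y(\xi)|^2\le I^{-1}\int_{B_\xi}|Y|^2$. The caps have disjoint interiors, and $I^{-1}\le Cm\,d_l$ by Lemma 2.1(b). ∎

**Lemma 3.2.** *For $n\ge m$ and $1\le p\le\infty$,*
$$\|U(b,\psi-V_{2n}\psi)\|_p\le Cm^{-(q-1)/\max(p,p')}\|\psi\|_p\|b\|_{\min(p,p')}.$$

*Proof.* For $p=1$ and $p=\infty$ this follows from the triangle inequality.

Let $p=2$, $l\ge m$ and $Z_l=U(b,d_lp_l)\in H_l$. By the reproducing property and Lemma 3.1,
$$\|Z_l\|_2^2=m^{-q}\sum_\xi\overline{b_\xi}Z_l(\xi)\le C\|b\|_2\,(m^{1-q}d_l)^{1/2}\|Z_l\|_2 .$$
Since $Y_lU(b,\psi)=\lambda_l(\psi)Z_l$, we obtain
$$\|U(b,\psi-V_{2n}\psi)\|_2^2\le\sum_{l>n}|\lambda_l(\psi)|^2\|Z_l\|_2^2\le Cm^{1-q}\|b\|_2^2\|\psi\|_2^2 .$$
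The bilinear Riesz–Thorin theorem gives the other values of $p$. ∎

**Lemma 3.3.** *For $n\ge2$ and $1\le p\le\infty$, we have $\|D_n\psi*g\|_p\le C\,\Gamma_p(n)\|\psi\|_p\|g\|_2$.*

*Proof.* If $p\le2$, the left side is at most $\max_{n<l<4n}|\lambda_l(\psi)|\,\|g\|_2$. By Lemma 2.1(a), $|\lambda_l(\psi)|\le\|p_l\|_{p'}\|\psi\|_p\le C\Gamma_p(n)\|\psi\|_p$ for these $l$.

If $p\ge2$, Lemma 2.4 and the Cauchy–Schwarz inequality bound the left side by
$$Cn^{\nu-\beta(p)}\Big(\sum_{n<l<4n}|\lambda_l(\psi)|^2\Big)^{1/2}\|g\|_2\le Cn^{-\beta(p)}\|\psi\|_2\|g\|_2,$$
and $\|\psi\|_2\le\|\psi\|_p$. ∎

**Lemma 3.4.** *Let $1\le p\le\infty$, $\sigma>\sigma_p$, and $n=2^km$ with $k\ge0$. Then*
$$\|U(b,D_n\psi)\|_p\le C\,\Gamma_p(m)\,2^{k\sigma}\|\psi\|_p\|b\|_2 .$$

*Proof.* Fix $b$ with $\|b\|_2=1$, and let $\Lambda_p$ be the norm of the map $\psi\mapsto U(b,D_n\psi)$ from $L^p$ to $L^p$. We have
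$$U(b,D_n\psi)=D_n\psi*U(b,K_{8n}).\tag{3.3}$$
So Lemma 3.3 and (3.1) give $\Lambda_p\le C\Gamma_p(n)2^{kq/2}$. At $p=r'$ this is at most $C\Gamma_{r'}(m)(k+1)2^{k/2}$, which proves that case. At every other $p$ it reads
$$\Lambda_p\le Cm^{-\beta(p)}2^{k(q/2-\beta(p))}.\tag{3.4}$$
Since $q/2-\beta(s)=q/(q+1)$, this proves the case $p=s$.

Writing $D_n\psi=(\psi-V_{2n}\psi)-(\psi-V_{4n}\psi)$, we get from Lemma 3.2
$$\Lambda_p\le Cm^{-\beta(p)},\qquad p=1,2,\infty.\tag{3.5}$$

The function $\beta$ is affine in $1/p$ between consecutive points of $1,r',2,s,\infty$. For $p>2$, interpolate (3.5) with (3.4) at $s$. For $1<p<2$, $p\ne r'$, interpolate (3.5) with (3.4) at a point $p_1$ strictly between $p$ and $r'$. As $p_1\to r'$ we have $q/2-\beta(p_1)\to\frac12$. The resulting exponent of $2^k$ therefore tends to $\sigma_p$, and is eventually less than $\sigma$. ∎

The last lemma of this section uses the critical local smoothing estimate in $R^q$: for every $\varepsilon>0$,
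$$\|e^{it\sqrt{-\Delta}}F\|_{L^r(R^q\times[1,2])}\le C_\varepsilon\|(1-\Delta)^{\varepsilon/2}F\|_{L^r(R^q)}.\tag{LS}$$
For $q=2$ this was proved by Guth, Wang and Zhang [16]. A proof for $q=3$ is given in the preprint [17], and its resolution in higher dimensions is reported in [18]. Because these are recent preprints, we list (LS) as a hypothesis wherever it is used.

The idea of carrying (LS) to the sphere by a conformal map is taken from [19, Appendix A], where it is applied to Bochner–Riesz means. The connection between local smoothing and radial convolutions is well known; see [20].

**Lemma 3.5.** *Assume* (LS). *Let $\varepsilon>0$. Let $\sigma>0$ if $1\le p\le2$, and $\sigma>1$ if $2<p\le\infty$. Then, for $n=2^km$ with $k\ge0$,*
$$\|U(b,D_n\psi)\|_p\le Cm^{-\gamma(p)+\varepsilon}2^{k\sigma}\|\psi\|_p\|b\|_p .$$

*Proof.* We may take $\varepsilon$ as small as we please.

*Step 1: Euclidean means.* Let $A_RF(z)$ be the mean of $F$ over the Euclidean sphere with center $z$ and radius $R$, and put
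$$[F]^r=\int_0^2\|A_RF\|_{L^r(R^q)}^rR^{q-1}dR .$$
Suppose that $\hat F$ is supported in $\mu/2\le|\zeta|\le2\mu$. For $\mu\ge1$ and $1\le R\le2$, the multiplier of $A_R$ on this annulus is $\sum_\pm e^{\pm iR|\zeta|}a_\pm(R|\zeta|)$, where $a_\pm$ are symbols of order $-\nu$. After a smooth cutoff to the annulus, these symbols have kernels of $L^1$ norm $O(\mu^{-\nu})$. Since $\nu r=q$, (LS) gives
$$\int_1^2\|A_RF\|_r^r\,dR\le C\mu^{-q+\varepsilon r}\|F\|_r^r .$$
For $\mu<1$ this is trivial. By dilation, the interval $[t,2t]$ contributes at most $Ct^q(\mu t)^{-q+\varepsilon r}\|F\|_r^r$ to $[F]^r$. Summing over dyadic $t\le1$ gives
$$[F]\le C\mu^{-\nu+\varepsilon}\|F\|_r.\tag{3.6}$$

*Step 2: transfer to the sphere.* Let $h=D_ng$, and let $\mathcal S_\theta h(x)$ be the mean of $h$ over $\partial B(x,\theta)$. We claim that
$$\Big(\int_{S^q}\int_0^\pi|\mathcal S_\theta h(x)|^r\sin^{q-1}\theta\,d\theta\,dx\Big)^{1/r}\le Cn^{-\nu+\varepsilon}\|g\|_r.\tag{3.7}$$
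By a finite covering and the identity $\mathcal S_{\pi-\theta}h(x)=\mathcal S_\theta h(-x)$, it suffices to integrate over $x=(x',x_{q+1})\in B(e,\pi/4)$ and $\theta\le\pi/2$.

The stereographic projection from $-e$ takes $\partial B(x,\theta)$ to the sphere with center and radius
$$z=\frac{x'}{x_{q+1}+\cos\theta},\qquad R=\frac{\sin\theta}{x_{q+1}+\cos\theta}\le\sqrt2 .$$
The map $(x,\theta)\mapsto(z,R)$ is injective, and its Jacobian is a constant multiple of $(x_{q+1}+\cos\theta)^{-q-1}\sim1$.

In the stereographic coordinate $y$, put
$$F(y)=\omega(y)\Big(\frac2{1+|y|^2}\Big)^{q-1}h(y),$$
where $\omega\in C_c^\infty(R^q)$ equals 1 on the image of $B(e,3\pi/4)$. The projection is conformal with factor $2/(1+|y|^2)$, so
$$\sin^{q-1}\theta\;\mathcal S_\theta h(x)=R^{q-1}A_RF(z).$$
As $R\sim\sin\theta$, the part of (3.7) under consideration is at most $C[F]$.

Let $F=\sum_{j\ge0}F_j$ be a smooth Littlewood–Paley decomposition. For $w\in L^{r'}(R^q)$ we have $\int F_jw=\int_{S^q}hv$, where $v$ is a fixed $C_c^\infty$ function times the $j$th piece of $w$. Thus
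$$\|v\|_{r'}\le C\|w\|_{r'},\qquad \|\Delta_S^qv\|_{r'}\le C2^{2qj}\|w\|_{r'}.$$
Also $|\int hv|=|\int g\,D_nv|\le C\|g\|_rE_n(v)_{r'}$. Lemma 2.2 now gives
$$\|F_j\|_r\le C\min\{1,(2^j/n)^{2q}\}\|g\|_r .$$
We apply (3.6) for $j\ge1$, use $[F_0]\le C\|F_0\|_r$, and sum over $j$. This proves (3.7).

*Step 3: conclusion.* We have $D_n\psi*g(x)=c\int_0^\pi\psi(\cos\theta)\mathcal S_\theta h(x)\sin^{q-1}\theta\,d\theta$. Hölder's inequality and (3.7) show that $g\mapsto D_n\psi*g$ has norm at most $Cn^{-\nu+\varepsilon}\|\psi\|_{r'}$ on $L^r$. By symmetry the same holds on $L^{r'}$. By (3.3) and (3.1),
$$\|U(b,D_n\psi)\|_p\le Cm^{-\nu+\varepsilon}2^{k(q/p'-\nu+\varepsilon)}\|\psi\|_p\|b\|_p,\qquad p=r',\,r .$$
Here $q/p'-\nu$ equals 0 at $p=r'$ and 1 at $p=r$. The function $\gamma$ is affine in $1/p$ between consecutive points of $1,r',2,r,\infty$. Bilinear interpolation with the cases $p=1,2,\infty$ of Lemma 3.2 completes the proof. ∎

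## 4. Construction of the Zonal Translation Operators

The construction follows the scheme of [1, 2], with smooth means as in [3, 5]. The dyadic splitting of the activation also comes from [3–5]. What is new is the estimate of the remainder.

Let $\delta_{\mathcal C}\le\kappa/m$, and let $X$ be a maximal $\kappa/m$-separated subset of $\mathcal C$. Then $\delta_X\le2\kappa/m$, so Lemma 2.3 provides weights $a_\xi$. Let $1\le N\le m$, and suppose that $\lambda_l(\phi)\ne0$ for $l\le N$. Put
$$G_Nf=\sum_{l\le N}\frac{\eta(l/N)}{\lambda_l(\phi)}Y_lf .$$
Then $V_Nf=\phi*G_Nf=V_{2m}\phi*G_Nf$. The last integrand has degree at most $3m$, so
$$V_Nf(x)=\sum_{\xi\in X}a_\xi G_Nf(\xi)\,V_{2m}\phi(x\cdot\xi).\tag{4.1}$$
We therefore define the linear operator
$$M_{N,m}f(x)=\sum_{\xi\in X}a_\xi G_Nf(\xi)\,\phi(x\cdot\xi),$$
which uses $O(m^q)$ of the given centers. We also write
$$\Omega_m^\sigma(\phi)_p=\sum_{k\ge0}2^{k\sigma}E_{2^km}(\phi)_p .$$
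This is $O(m^{-\alpha})$ whenever $E_k(\phi)_p=O(k^{-\alpha})$ and $\alpha>\sigma$.

**Theorem 4.1.** *Let $q\ge2$, $1\le p\le\infty$, $m\ge m_0$, $\delta_{\mathcal C}\le\kappa/m$ and $1\le N\le m$. Let $f,\phi\in L^p$, with $\lambda_l(\phi)\ne0$ for $l\le N$. Then*
$$\|M_{N,m}f-f\|_p\le C\Big(E_{[N/2]}(f)_p+m^{-(q-1)/\max(p,p')}E_m(\phi)_p\|G_Nf\|_{\min(p,p')}\Big).\tag{4.2}$$
*Moreover, for every $\sigma>\sigma_p$,*
$$\|M_{N,m}f-f\|_p\le C\Big(E_{[N/2]}(f)_p+\Gamma_p(m)\,\Omega_m^\sigma(\phi)_p\|G_Nf\|_2\Big).\tag{4.3}$$
*The constants do not depend on $\phi,f,\mathcal C,N$ or $m$.*

*Proof.* Put $b_\xi=m^qa_\xi G_Nf(\xi)$. By Lemma 2.3 and (3.2), $\|b\|_t\le C\|G_Nf\|_t$ for all $t$. By (4.1),
$$M_{N,m}f-f=(V_Nf-f)+U(b,\phi-V_{2m}\phi).$$
The first term is bounded by Lemma 2.2. The second does not change if a polynomial from $P_m$ is subtracted from $\phi$. So Lemma 3.2 gives (4.2).

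For (4.3) we may assume $\Omega_m^\sigma(\phi)_p<\infty$. Then
$$\phi-V_{2m}\phi=\sum_{k\ge0}D_{2^km}\phi$$
with convergence in $L^p$. Since $D_n$ annihilates $P_n$, Lemma 3.4 gives
$$\|U(b,D_{2^km}\phi)\|_p\le C\,\Gamma_p(m)2^{k\sigma}E_{2^km}(\phi)_p\|b\|_2 .$$
Summing over $k$ proves (4.3). ∎

**Theorem 4.2.** *Assume* (LS) *and the hypotheses of Theorem 4.1. Let $\varepsilon>0$. Let $\sigma>0$ if $p\le2$, and $\sigma>1$ if $p>2$. Then*
$$\|M_{N,m}f-f\|_p\le C\Big(E_{[N/2]}(f)_p+m^{-\gamma(p)+\varepsilon}\,\Omega_m^\sigma(\phi)_p\|G_Nf\|_p\Big).\tag{4.4}$$

*Proof.* Use Lemma 3.5 in place of Lemma 3.4 in the preceding proof. ∎

Let us compare (4.2) with (1.1) for $N\ge4$. By the definition of $\alpha_N^{\phi,q}$ in [1],
$$\|G_Nf\|_\infty\le\|f\|_p\sum_{l\le N}\frac{d_l\|p_l\|_{p'}}{|\lambda_l(\phi)|}\le C\alpha_N^{\phi,q}\|f\|_p .$$
By monotonicity, $E_{[N/2]}(f)_p$ is at most a constant times the first term of (1.1), and $E_m(\phi)_p\le CN^{-2}\sum_{k\le N}kE_k(\phi)_p$. So $M_{N,m}$ satisfies (1.1) with the second term multiplied by $m^{-(q-1)/\max(p,p')}$.

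An explicit form of (4.3) follows from Parseval's identity, Young's inequality and Lemma 2.2, which give
$$\|G_Nf\|_2\le\frac{CN^{q(1/p-1/2)_+}}{\min_{l\le N}|\lambda_l(\phi)|}\,\|f\|_p.\tag{4.5}$$

## 5. Lower Estimates for Networks with Scattered Centers

Write $\operatorname{dist}_p(f;\phi,\mathcal C)$ for the $L^p$ distance from $f$ to $\mathcal N(\phi,\mathcal C)$. We use the familiar method of an annihilating functional. By a *small cap* we mean a closed cap of radius $\kappa/(2m)$.

**Lemma 5.1.** *Let $\phi\in L^p$ be real, and let $H$ be a real polynomial such that $\phi*H$ takes both signs in every small cap. Then there is a finite set $\mathcal C$ with $\delta_{\mathcal C}\le\kappa/m$ and*
$$\operatorname{dist}_p(f;\phi,\mathcal C)\ge\frac{|\int fH\,dx|}{\|H\|_{p'}},\qquad f\in L^p .$$
*The hypothesis persists under sufficiently small uniform real perturbations of $\phi$.*

*Proof.* The zero set of $\phi*H$ meets every small cap. Let $\mathcal C$ be a maximal $\kappa/(2m)$-separated subset of it. Then $\delta_{\mathcal C}\le\kappa/m$, and $H$ annihilates $\mathcal N(\phi,\mathcal C)$. Hölder's inequality gives the estimate.

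The maxima of $\pm\phi*H$ over a small cap are positive continuous functions of its center. They are therefore bounded away from zero, which proves the last assertion. ∎

Let $L=Am$, where $A$ is a sufficiently large even integer depending only on $q$. We call a triple of real polynomials $\psi\in P_{2L}$, $h\in\Pi_{2L}$, $0\ne Q\in\Pi_{[m/2]}$ *admissible* if the following conditions hold:

- $\psi$ and $h$ have no components of degree at most $m$, and $\|\psi\|_p\le1$;
- the function $w=\psi*h$ satisfies $\|w\|_2\ge c\|Q\|_2$;
- every small cap contains points $y_\pm$ with $\pm w(y_\pm)>|Q(y_\pm)|$.

**Lemma 5.2.** *Let $1\le p\le\infty$.*

(i) *There is an admissible triple with $Q=1$ and $\|h\|_{p'}\le Cm^{\gamma(p)}$.*

(ii) *There is an admissible triple with $\|h\|_{p'}\le Cm^{\beta(p)}\|Q\|_2$.*

*Proof.* Let $Jf=f-V_{2m}f$, and let $T_L(\cos\theta)=\cos L\theta$.

(i) Fix $x$ and put $K(y)=K_{2m}(x\cdot y)$. Integration by parts in the polar angle $\theta$ of $y$ about $e$ gives
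$$|V_{2m}T_L(x)|\le\frac CL\Big(\|\nabla K\|_1+\int_{S^q}\frac{|K(y)|}{\sin\theta}\,dy\Big)\le\frac{Cm}L .$$
Here we used Lemma 2.2, and split the last integral at $\sin\theta=1/m$. Hence $\|J^2T_L-T_L\|_\infty\le\frac14$ for large $A$.

Every small cap contains points where $T_L=1$ and points where $T_L=-1$. Also $\|T_L\|_2^2\to\frac12$ as $L\to\infty$. Therefore
$$w=2J^2T_L=2\,JT_L*JK_{2L}$$
has the required properties with $Q=1$. Take for $\psi$ one of the two factors, normalized in $L^p$, and for $h$ the appropriate multiple of the other. Since $\|JT_L\|_\infty\le C$ and $\|JK_{2L}\|_t\le CL^{q/t'}$, the two choices give $\|h\|_{p'}\le CL^{q/p}$ and $\|h\|_{p'}\le CL^{q/p'}$.

It remains to treat $\nu<\min(q/p,q/p')$, that is, $p,p'<r$. Take
$$\psi=p_L/\|p_L\|_p,\qquad h=C_1L^\nu d_L\|p_L\|_p\;p_L .$$
Then $w=C_1L^\nu p_L$. By Lemma 2.1(a) and (c), the triple is admissible for large $C_1$, and $\|h\|_{p'}\le CL^\nu$.

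(ii) By (i), only $2<p<s$ needs attention. For any $1<p<\infty$, choose a real $\psi_0$ with $\|\psi_0\|_p=1$ and $\lambda_L(\psi_0)=\|p_L\|_{p'}$. For a suitable $c>0$, the polynomial $\psi=cJV_{2L}\psi_0$ satisfies
$$\|\psi\|_p\le1,\qquad \lambda_L(\psi)=c\|p_L\|_{p'}\ge c'L^{-\nu}.\tag{5.1}$$
Put $\rho=(x_1^2+x_2^2)^{1/2}$ and
$$w=\operatorname{Re}(x_1+ix_2)^L+p_L(x_{q+1})\in H_L,\qquad h=w/\lambda_L(\psi).$$
A beta integral gives $\|\rho^L\|_t\sim L^{-\nu/t}$ for $t<\infty$. Since the two summands of $w$ are orthogonal, $\|w\|_2\ge cL^{-\nu/2}$. Since $p'<2$, we also have $\|w\|_{p'}\le CL^{-\nu/p'}$, and so $\|h\|_{p'}\le CL^{\nu/p}$.

Starting from any point, move along a meridian by at most $A_0/L$ until $\pm p_L(x_{q+1})\ge cL^{-\nu}$. Then rotate in the $(x_1,x_2)$-plane by at most $\pi/L$ until $\operatorname{Re}(x_1+ix_2)^L=\pm\rho^L$. This rotation does not change $x_{q+1}$. Thus, for large $A$, every small cap contains points with
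$$\pm w\ge\rho^L+cL^{-\nu}.$$

To construct $Q$ we use the approximation of monomials due to Newman and Rivlin [21]. If $\Sigma$ is a sum of $L$ independent random signs, then $\rho^L=\mathbb E\,T_{|\Sigma|}(\rho)$. Let
$$Q=\mathbb E\big[T_{|\Sigma|}(\rho)\,1_{\{|\Sigma|\le m/2\}}\big].$$
As $\Sigma$ is even, $Q\in\Pi_{[m/2]}$. Hoeffding's inequality gives $|Q-\rho^L|\le2e^{-m/(8A)}$, which is less than $cL^{-\nu}$ for large $m$. So the triple is admissible and $\|Q\|_2\sim L^{-\nu/2}$. Since $\beta(p)=\nu/2+\nu/p$, (ii) follows. ∎

**Theorem 5.1.** *Let $q\ge2$, $1\le p\le\infty$, $\sigma>0$ and $m\ge m_0$. Let $\phi_0\in P_m$ be real, with $\lambda_l(\phi_0)\ne0$ for $l\le m$. For every real $g\in\Pi_{[m/2]}$ and every sufficiently small $\tau>0$, there are an activation $\phi$ with no vanishing coefficient and a finite set $\mathcal C$ such that*
$$\lambda_l(\phi)=\lambda_l(\phi_0)\ \ (l\le m),\qquad \Omega_m^\sigma(\phi)_p\le C\tau,\qquad \delta_{\mathcal C}\le\kappa/m,$$
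*and*
$$\operatorname{dist}_p(\phi*g;\phi,\mathcal C)\ge c\,\tau\,m^{-\gamma(p)}\|g\|_1 .$$
*For some nonzero $g\in\Pi_{[m/2]}$, the right side can be replaced by $c\,\tau\,m^{-\beta(p)}\|g\|_2$.*

*Proof.* For the first assertion, take the triple of Lemma 5.2(i) and $P=cV_m(\operatorname{sgn}g)$, with $c$ so small that $|P|\le1$. Then $\int Pg=c\|g\|_1$. For the second assertion, take the triple of Lemma 5.2(ii) and $P=g=Q$. In both cases $|P|\le|Q|$.

Choose $h_0\in\Pi_m$ with $\phi_0*h_0=P$. Put $\chi_j=\sum_{l\ge j}2^{-l}p_l$ and
$$\phi=\phi_0+\tau\psi+t\chi_{m+1},\qquad H=h_0-h/\tau .$$
For $t=0$ we have $\phi*H=P-w$, which takes both signs in every small cap. For small $t>0$ this remains true, and all coefficients of $\phi$ are nonzero. Also $\Omega_m^\sigma(\phi)_p\le C\tau$ for small $t$, because $\psi$ has degree at most $2Am$.

Finally, $\int(\phi*g)H=\int gP$, and $\|H\|_{p'}\le2\|h\|_{p'}/\tau$ for small $\tau$. Lemma 5.1 gives both estimates. ∎

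For $f=\phi*g$ and $N=m$ we have $E_{[N/2]}(f)_p=0$ and $G_Nf=g$. So the exponent $\beta(p)$ in (4.3) cannot be raised for any $p$. Taking $g=1$ shows the same for $\gamma(p)$ in (4.4), and for the exponent in (4.2) at $p=1,2,\infty$.

We now determine the exact order. Let $\Phi_p^\alpha$ be the class of $\phi\in L^p$ with no vanishing coefficient and with $E_k(\phi)_p\le k^{-\alpha}$ for all $k\ge1$.

**Theorem 5.2.** *Let $q\ge2$, $1\le p\le\infty$ and $m\ge m_0$.*

(a) *If $\alpha>\sigma_p$, then*
$$\sup\operatorname{dist}_p(f;\phi,\mathcal C)\ \sim\ \sup\|M_{m,m}f-f\|_p\ \sim\ m^{-\alpha}\,\Gamma_p(m).$$
*Both suprema are taken over $\phi\in\Phi_p^\alpha$, finite sets $\mathcal C$ with $\delta_{\mathcal C}\le\kappa/m$, and $f=\phi*g$ with $\|g\|_2\le1$.*

(b) *Let $\alpha>0$. Let $e_m$ be the supremum of $\operatorname{dist}_p(1;\phi,\mathcal C)$ over the same sets $\mathcal C$ and over $\phi\in\Phi_p^\alpha$ with $\lambda_0(\phi)=1$. Then*
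$$e_m\ge cm^{-\alpha-\gamma(p)}.$$
*If* (LS) *holds, and either $p\le2$ or $\alpha>1$, then also $e_m\le Cm^{-\alpha-\gamma(p)+\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* (a) We have $G_mf=V_mg$, so $\|G_mf\|_2\le1$. With $n_k=2^k[m/4]$, Lemma 3.3 gives
$$E_{[m/2]}(f)_p\le\sum_{k\ge0}\|D_{n_k}\phi*g\|_p\le C\sum_{k\ge0}\Gamma_p(n_k)n_k^{-\alpha}\le Cm^{-\alpha}\Gamma_p(m).$$
The upper estimate follows from (4.3) with $\sigma_p<\sigma<\alpha$.

For the lower estimate we need a real $\psi\in P_{2L}$ with $\|\psi\|_p\le1$ and a real polynomial $h$, such that $\psi*h$ takes both signs in every small cap and
$$\|\psi*h\|_2\ge c\,\Gamma_p(m)\|h\|_{p'}.\tag{5.2}$$
For $p\ne r'$ these are supplied by Lemma 5.2(ii).

For $p=r'$, take $\psi$ from (5.1). By Khintchine's inequality and the addition formula, some signed sum $h$ of a real orthonormal basis of $H_L$ satisfies $\|h\|_r\le C\|h\|_2$. Lemma 2.1(a) then gives (5.2). To check the signs, choose $x$ close to the center of a given small cap with $h(x)\ne0$, and choose $\theta\le A_0/L$ with $p_L(\cos\theta)<0$. The mean of $h$ over $\partial B(x,\theta)$ is $p_L(\cos\theta)h(x)$. So $h$, and with it $\psi*h=\lambda_L(\psi)h$, takes both signs in the cap.

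Now let $\tau=\frac12(2L)^{-\alpha}$ and $\phi=\tau\psi+t\chi_0$. For small $t>0$ we have $\phi\in\Phi_p^\alpha$. Apply Lemma 5.1 with $H=h$ and $f=\phi*g$, where $g=\phi*h/\|\phi*h\|_2$. This gives
$$\operatorname{dist}_p(f;\phi,\mathcal C)\ge\frac{\|\phi*h\|_2}{\|h\|_{p'}}\ge cm^{-\alpha}\Gamma_p(m).$$

(b) Take the triple of Lemma 5.2(i), the same $\tau$, and
$$\phi=1+\tau\psi+t\chi_1,\qquad H=1-h/\tau .$$
For small $t>0$ we have $\phi\in\Phi_p^\alpha$ and $\lambda_0(\phi)=1$, and Lemma 5.1 applies. Since $\int H=1$ and $\|H\|_{p'}\le Cm^{\alpha+\gamma(p)}$, the lower estimate follows. The upper estimate is (4.4) with $f=1$, $N=1$ and an allowed $\sigma<\alpha$. ∎

The lower estimate in (a) holds for every $\alpha>0$. For $p\le2$, the proof of (a) with (4.4) in place of (4.3) shows that, under (LS), it is attained up to a factor $m^\varepsilon$ for every $\alpha>0$. For $2<p<\infty$ and $0<\alpha\le\sigma_p$ we have not determined the exact order.
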